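# Benders' cuts for the metric asymmetric TSP: a sharp threshold at three quarters

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case bound that the original Benders method, with its integer master problem, can obtain from subexponentially many cuts on the Asymmetric Traveling Salesman Problem with nonnegative costs satisfying the triangle inequality. We give a cut selection rule under which the master value reaches (3/4 − ε) times the optimum on every such instance with n cities, after exp((ε⁻¹ log n)^{O(1)}) iterations and cuts. The first master problem has at most n − 2 cuts and already attains half of the optimum.

We also prove that the constant 3/4 is best possible. On an explicit family of instances, at least 2^{n/3−1} Benders' cuts are needed to exceed it, however they are chosen. The results concern numbers of cuts and iterations, and need no complexity assumption.

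**Keywords** Benders' Decomposition, Cut Selection, Asymmetric Traveling Salesman Problem, Subtour Elimination, Worst-Case Analysis

## 1 Introduction

Benders' method [2] solves a mixed-integer program through a sequence of integer master problems, each tightened by cuts that the previous solution violates. Fischetti, Salvagnin and Zanette [8] ask what makes such a cut a good one, and propose a criterion based on minimal infeasible subsystems. Their running example is the Asymmetric Traveling Salesman Problem (ATSP), where the cuts are Subtour Elimination Constraints (SECs).

A selection criterion is useful to the extent that it produces a strong bound from few cuts. We study how much *any* criterion can achieve on that example. For nonnegative costs satisfying the triangle inequality, with n cities and optimal value OPT, we prove the following.

i) An explicit family of at most n − 2 cuts gives a master value of at least OPT/2.

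ii) For every ε ∈ (0, 1/4], an explicit selection rule reaches (3/4 − ε)OPT after exp((ε⁻¹ log n)^{O(1)}) iterations and cuts.

iii) On some instances, exceeding (3/4)OPT takes at least 2^{n/3−1} cuts. This also applies to branch-and-cut, when all further inferences are drawn from these cuts, the degree equations and integrality.

The worst-case number of cuts therefore jumps from quasi-polynomial to exponential at exactly 3/4. Statement (ii) is the main result. It depends on the integrality of the master: the linear relaxation with *all* SECs can have value arbitrarily close to OPT/2 [3]. It also depends on the selection, since adding the SECs of individual subtours can leave an unbounded ratio for exponentially many iterations. We do not bound the time needed to solve a master problem.

The constant has a combinatorial source. Roughly, if cheap cycle covers violate very many different SECs, then their subtours must be interwoven. Where only two strands are interwoven, a cheap exchange merges them. Where three are, a third of a unit of flow borrowed from each gives a whole unit that crosses from one subtour to another. One additional third of the cover thus pays for connecting it.

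Section 2 recalls the method and earlier work, and proves (iii). Section 3 gives the selection rule and proves (i). The proof of (ii) has a counting part, in Section 4, and a patching part, in Section 5. Section 6 concludes.

## 2 The Benders approach to the ATSP

Let V be a set of n ≥ 3 nodes. An instance is *metric* if its costs satisfy c(u,v) ≥ 0, c(v,v) = 0 and c(u,w) ≤ c(u,v) + c(v,w). A *cover* H is a collection of node-disjoint directed cycles, without loops, that spans V. We write c(H) for its cost, also called its length, and v⁺ for the successor of v in H.

In the multicommodity flow model used in [8], the master variables x describe a cover. The slave checks that x supports a unit flow from a root to every other node. The linear relaxation projects onto the *subtour polytope*, which is defined by nonnegativity, the degree equations and the SECs

$$x(\delta^+(S))\ge 1,\qquad \emptyset\ne S\subsetneq V. \tag{1}$$

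Given the degree equations, S and V∖S define the same constraint. Each SEC is a Benders' cut, and each Benders' cut is valid for the subtour polytope. The original Benders method finds a cheapest cover satisfying the cuts generated so far. It stops if this cover is a tour, and otherwise adds violated cuts and repeats.

The formulation is due to Dantzig, Fulkerson and Johnson [6], and separation at integer solutions was studied by Miliotis [15]. For symmetric costs, Pferschy and Staněk [16] test the pure integer method and use single-linkage clustering to find useful SECs. Vercesi and Buchanan [20] study the smallest number of SECs that proves exact optimality.

The approximation guarantees known to us for the asymmetric master come from the linear relaxation, whose value is determined by O(n) SECs. Its integrality ratio is constant [19], and is below 15 [21]; see also [10]. The ratio is at least 2 [3], so that route cannot give more than OPT/2.

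### Example

Let ℓ ≥ 3. The digraph G has the n = 3ℓ nodes (i,a), with 0 ≤ i < ℓ and a ∈ ℤ₃. For each β ∈ {0,1} it has the arcs

$$(i,a)\to(i+1,\,a+\beta)\quad(i<\ell-1),\qquad (\ell-1,a)\to(0,\,-a+\beta).$$

This digraph is strongly connected. Let c be its shortest-path metric, with unit arc lengths.

The arcs between two consecutive layers form an undirected 6-cycle, which has exactly two perfect matchings. Hence the covers contained in G are the covers H_b, for b ∈ {0,1}^ℓ, obtained by taking β = b_i in layer i. They have cost 3ℓ, and every other cover costs more.

Following H_b once around the layers gives a map a ↦ −a + const on ℤ₃, which has exactly one fixed point. So H_b has two cycles, of lengths ℓ and 2ℓ, and G is not Hamiltonian. A tour expands into a spanning closed walk in G, and the length of such a walk is a multiple of ℓ. Therefore

$$\mathrm{OPT}\ge 4\ell. \tag{2}$$

Let S_b be the node set of the shorter cycle of H_b. It has one node in each layer, and H_{b'} leaves it from layer i exactly when b'_i ≠ b_i.

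Now take two copies of the instance at distance M ≥ 3ℓ from each other, in both directions. The cheapest covers are the pairs (H_b, H_{b'}), of cost 6ℓ. The SEC of one subtour of such a pair excludes only one vector in one copy. If the rule adds only SECs of individual subtours of the master optimum, be it the smallest one or all of them, then the first 2^ℓ masters have value 6ℓ. Meanwhile OPT ≥ 2M is arbitrarily large. □

A single copy gives an obstruction for all selection rules. Counting indispensable SECs goes back to Chvátal, Cook and Hartmann [4]. The midpoint argument below is in the spirit of the hiding sets of Kaibel and Weltge [12] and of the branch-and-bound lower bounds in [5,7].

**Theorem 1** *For every n = 3ℓ ≥ 9 there is a metric instance with the following property. Given fewer than 2^{ℓ−1} linear inequalities valid for the subtour polytope, some cover of cost at most (3/4)OPT satisfies all of them.*

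*Proof* Use one copy of the example, and consider the 2^{ℓ−1} vectors b of even weight. If b ≠ b' are two of them, then H_{b'} leaves S_b at least twice, and hence leaves its complement at least twice. The same holds with b and b' exchanged. Every other nonempty proper set is left by both covers. So the midpoint of the two incidence vectors lies in the subtour polytope.

It follows that a valid inequality cuts off at most one of these covers. One of them survives, and its cost is 3ℓ ≤ (3/4)OPT by (2). □

The surviving cover is an integer point. It therefore also survives branching, and any Chvátal–Gomory or split cuts derived from the given inequalities and the assignment constraints. A problem-specific cut is covered by this argument if the SECs used to derive it are counted.

## 3 Selecting the cuts

From now on the instance is metric. We use two standard facts, in which an Eulerian multidigraph need not be connected.

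- A connected spanning Eulerian multidigraph can be shortcut to a tour at no extra cost. Building tours by joining cycles goes back to [13,9].
- If a nonnegative circulation has value at least 1 on some prescribed arcs, then an Eulerian multidigraph of no greater cost contains those arcs. This is the integrality of minimum-cost circulations, used for the ATSP in [1].

Define the *round-trip distance* ρ(u,v) = c(u,v) + c(v,u). Two nodes on a cycle of length t have ρ-distance at most t. A *patch* is a 2-cycle on nodes u and v, and it costs ρ(u,v).

For t ≥ 0, the *t-clusters* are the connected components of the graph of pairs with ρ ≤ t. The clusters for all t form a laminar family, so at most n − 2 of them are neither singletons nor V. A cover is *regular* if it satisfies their SECs, and so leaves every cluster other than V.

The *t-components* of a cover H are the connected components of H together with all pairs with ρ ≤ t. If S is a union of cycles of H, then H[S] denotes the part of H on S.

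**Lemma 1** *Let H be regular and t ≥ 0.*

*(a) If V is not a t-cluster, then every t-component contains a cycle of length greater than t.*

*(b) Let S be a union of t-components. There are patches inside S, each of cost at most t and of total cost at most c(H[S]), that together with H connect every t-component in S.*

*In particular, OPT ≤ 2c(H).*

*Proof* (a) Each t-cluster is left by an arc (u,v) of H. The cycle through this arc has length at least ρ(u,v) > t.

(b) Contract the cycles in S and run Kruskal's algorithm [14] with weights ρ up to the threshold t. For τ < t, the number of chosen patches of cost greater than τ is at most the number of τ-components in S, and it is zero if V is a τ-cluster. By (a), it is at most the number of cycles in S of length greater than τ. Integrating over τ proves (b).

The last assertion follows by taking S = V and t large. □

Let gap(S) = min{ρ(u,v) : u ∈ S, v ∉ S}. A nonempty proper union S of cycles of H is *k-isolated* if

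$$c(H[S])<k\cdot \mathrm{gap}(S).$$

The *isolation rule* with integer parameter k runs as follows.

1. Initialize the master with the SECs of all clusters that are neither singletons nor V.
2. Find an optimal cover H of the master. If H is a tour, stop.
3. Add the SECs of all k-isolated sets of H. If there is no such set, add any violated SEC. Return to Step 2.

Step 3 can be carried out by enumeration. If S is k-isolated, choose t < gap(S) with c(H[S]) < kt. Then S is a union of t-components, and by Lemma 1(a) there are fewer than k of them. The components for all t form a laminar family with fewer than 2n members. So there are at most (2n)^k candidates to inspect.

**Theorem 2** *There is an absolute constant C with the following property. Let 0 < ε ≤ 1/4, and apply the isolation rule with k = ⌈Cε⁻¹ ln(n/ε)⌉ to a metric instance with n nodes. The first master has at most n − 2 cuts and value at least OPT/2. The master value reaches (3/4 − ε)OPT within exp(k^{O(1)}) iterations and cuts, however ties among master optima are broken.*

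The first assertion follows from Lemma 1. For the second, we construct a family 𝓕 of exp(k^{O(1)}) sets that depends only on the instance and on k. We then show that every regular cover of cost below (3/4 − ε)OPT has a k-isolated set in 𝓕. The rule itself does not need to know 𝓕.

## 4 Benders' cuts and ladders

The case OPT = 0 is trivial, so scale the costs to have OPT = 1. Then ρ ≤ 1. In this section and the next, the covers denoted by H, H' and H₀ are regular and have cost at most 1. Put J = ⌈log₂(nk)⌉. Taking C large ensures that J ≤ k and that k exceeds any prescribed absolute constant. All constants in O(·) are absolute.

We use the following integer parameters, which we have not tried to optimize:

$$D=k^{14},\quad s=k^{22},\quad K_1=(D+1)(s+2),\quad \Delta=(3K_1)^3,\quad K=4k^6\Delta^2 .$$

A *scale* is a number r ∈ {2^{−J}, …, 1/4, 1/2} such that V is not an r-cluster. At scale r we set

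$$L=r/k^6,\qquad \lambda=50L .$$

**Lemma 2** *For every H and every scale r there are node-disjoint subpaths of H, called* tracks*, each of length at most L, with the following properties.*

*(a) Every node v has an* anchor *α(v) on a track, with ρ(v,α(v)) ≤ 4L.*

*(b) A union S of r-components contains at most 4c(H[S])/L tracks.*

*Proof* Call a cycle *long* if its length exceeds L. Cut each long cycle Z greedily into maximal paths of length at most L. Each path except the last has length greater than L once the following arc is included. This gives at most c(Z)/L + 1 ≤ 2c(Z)/L tracks.

Next take a maximal set N of nodes that are at ρ-distance greater than L from all long cycles and greater than 4L from each other. Make each node of N a one-node track. Maximality gives (a).

It remains to show that |N ∩ S| ≤ 2c(H[S])/L. Let Y consist of the cycles in S that are not long, together with the patches given by Lemma 1(b) for t = L. Each member of Y has length at most L, and their total length is at most 2c(H[S]).

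By Lemma 1(a), each v ∈ N ∩ S is joined to a long cycle by a sequence of distinct members of Y in which consecutive members intersect. Every node in an initial part of this sequence has ρ-distance from v at most the total length of that part. So the whole sequence has length greater than L, and some initial part has length in (L, 2L]. For two different nodes of N these initial parts share no member, since otherwise the nodes would be within ρ-distance 4L. The bound follows. □

Fix tracks and anchors for each pair (H,r). A node and its anchor lie in the same r-cluster. Moreover,

$$c(u,v)\le 9L\quad\text{if }\alpha(u)\text{ equals or precedes }\alpha(v)\text{ on a track.} \tag{3}$$

A nonempty proper set S is *light* for (H,r) if it is a union of r-components and c(H[S]) ≤ kr. A light set is k-isolated, because gap(S) > r. Each track lies entirely inside or entirely outside it.

A *ladder* for a light set S is a sequence of *cells* X₁, …, X_K. Each cell consists of two or three nodes on distinct tracks, and the following conditions hold.

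- **(L1)** Every cell meets both S and V∖S.
- **(L2)** If x ∈ X_i, y ∈ X_j and i < j, then c(x,y) ≤ λ and L < c(y,x) ≤ 2kr.
- **(L3)** If a cell is a pair {x,y}, then c(x,y⁺) ≤ λ and c(y,x⁺) ≤ λ.

By (L2) the cells are disjoint, and on any one track their nodes appear in the order of the cells.

Let 𝓕_r be the family of all sets S such that, for *some* cover H, the set S is light for (H,r) and has no ladder. Let 𝓕 be the union of the families 𝓕_r over all scales.

A family *shatters* a set W if every subset of W is the intersection of W with a member of the family. By the Sauer–Shelah lemma [17,18], a family of subsets of V that shatters no set of size d has at most (n+1)^d members.

**Lemma 3** *The family 𝓕_r shatters no set of size 32k⁷K. Consequently |𝓕| ≤ exp(k^{O(1)}).*

*Proof* Suppose that such a set W is shattered. Some S₀ ∈ 𝓕_r contains W. Let H₀ be a cover for which S₀ is light. By Lemma 2(b), S₀ contains at most 4k⁷ tracks of H₀. So there are 8K nodes of W whose H₀-anchors lie on a single track. Order them by the positions of their anchors. The track lies on a cycle of length at most kr, so

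$$c(w,w')\le 9L,\qquad c(w',w)\le kr+8L\qquad\text{whenever } w \text{ precedes } w'. \tag{4}$$

Divide this sequence into 2K consecutive blocks of four nodes. Choose S, S' ∈ 𝓕_r such that, in every block (w₁,w₂,w₃,w₄), the set S contains exactly w₁ and w₄, while S' contains exactly w₁ and w₂. Let H and H' be covers witnessing that S and S' belong to 𝓕_r, with anchor maps α and α'. Both sets are unions of r-clusters, so passing to an anchor never changes membership in either set.

We claim that each block yields a cell, for (S,H) or for (S',H'), that satisfies (L1) and (L3) and whose nodes x satisfy

$$c(w_1,x)\le 18L,\qquad c(x,w_4)\le 18L. \tag{5}$$

Put p_i = α(w_i), so that c(p_i,p_j) ≤ 17L for i < j.

*Case 1: the nodes p₁, …, p₄ occupy at least three tracks of H.* Take p₁ ∈ S, p₂ ∉ S, and a node p_i on a third track. They form a cell for (S,H) satisfying (5).

Otherwise p₁ and p₄ lie on a track A inside S, while p₂ and p₃ lie on a track B outside S. The node p₁ strictly precedes p₄ on A. If it did not, then ρ(p₁,p₂) ≤ 17L + 17L + L < r, although S separates p₁ from p₂. Similarly p₂ strictly precedes p₃ on B. If it did not, then ρ(p₂,p₃) ≤ 18L < r, although S' separates them.

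Let U be the set of nodes on the subpaths A[p₁,p₄] and B[p₂,p₃]. Every u ∈ U satisfies c(w₁,u) ≤ 14L and c(u,w₄) ≤ 14L.

*Case 2: α'(U) meets at least three tracks of H'.* Take α'(p₂) ∈ S', α'(p₃) ∉ S', and a node of α'(U) on a third track. They form a cell for (S',H') satisfying (5).

*Case 3: α'(U) meets only two tracks of H'.* Since S' separates p₂ from p₃, it separates the ends of some arc (y,y⁺) of B[p₂,p₃]. The anchors α'(y) and α'(y⁺) then occupy both of these tracks. By (3) for H', every node z of A[p₁,p₄] is within cost 9L of y or of y⁺, in one direction or the other. As c(y,y⁺) ≤ L, each such z satisfies

$$c(z,y^+)\le 18L\qquad\text{or}\qquad c(y,z)\le 18L .$$

The first alternative holds for p₁, by way of p₂. The second holds for p₄, by way of p₃. Let z⁺ be the first node after p₁ that satisfies the second alternative. Its predecessor z satisfies the first. So {z,y} is a cell for (S,H) satisfying (L1), (L3) and (5). This proves the claim.

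At least K of the 2K cells belong to the same one of (S,H) and (S',H'). We check (L2) for them. Let x come from an earlier block and y from a later one. By (4) and (5), c(x,y) ≤ 45L ≤ λ and c(y,x) ≤ kr + 44L ≤ 2kr. Let w be the last node of the earlier block and w' the first node of the later one. Since S' separates them,

$$r<\rho(w,w')\le 9L+18L+c(y,x)+18L,$$

and so c(y,x) > L. Thus S has a ladder for H, or S' has a ladder for H'. This is a contradiction.

Finally, |𝓕| ≤ J(n+1)^{32k⁷K} ≤ exp(k^{O(1)}), because n ≤ 2^k. □

## 5 Patching along ladders

Fix a cover H. We show that ladders allow its light sets to be joined to other cycles at small cost.

We need a simple *splitting* operation. Suppose the nodes of a path carry nonnegative weights with sum w, and let T > 0. The path can be divided into at most 1 + 2w/T subpaths, each of which is a single node or has weight at most T. Greedy division does this, since any two consecutive subpaths have combined weight greater than T. Subpaths obtained by dividing the tracks are called *segments*.

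We first treat ladders that meet many segments. Their sets can be joined to other cycles at negligible cost.

**Lemma 4** *Let S₁, …, S_m be light sets with ladders at scale r, where m ≤ 1/r. Suppose that the tracks are divided into at most 4/L + 6/r segments, and that each ladder meets at least 3K₁ segments. Then some Eulerian multidigraph of cost O(k⁻³) contains an arc leaving each S_i.*

*Proof* Cells have at most three nodes. So in each ladder we can choose K₁ cells, and one *representative* in each, with the representatives on distinct segments. Weight each node by the number of times it is chosen, and split the segments with T = K₁. There are now at most 4/L + 8/r ≤ 5/L segments. A segment with more than one node holds at most K₁ representatives, all from different ladders.

Divide the chosen cells of ladder i, in order, into groups j = 0, …, D of s + 2 cells each. In group j, pick u_{ij} ∈ S_i from the first cell and v_{ij} ∉ S_i from the second. Let μ_{ij} ∈ ℝ^V be the uniform distribution on the representatives of the other s cells. For t ∈ ℝ^{m×D} define

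$$e(t)=\sum_{i=1}^m\sum_{j=1}^D t_{ij}\,(\mu_{ij}-\mu_{i,j-1}).$$

The vectors t for which e(t) sums to zero on every segment form a subspace of codimension at most 5/L. Let P be the orthogonal projection onto this subspace.

*Choosing the arcs.* Choose j(i) ∈ {1, …, D} uniformly and independently for each i. Let ζ ∈ {0,1}^{m×D} be the indicator vector of these choices, and put

$$\xi=P(\zeta-\mathbb E\zeta),\qquad \gamma=\xi-\zeta=-\mathbb E\zeta-(I-P)(\zeta-\mathbb E\zeta).$$

The covariance matrix of ζ is at most I/D in the semidefinite order. Hence 𝔼‖γ‖₂² ≤ (m + 5/L)/D ≤ 6/(LD). With probability at least 1/2, therefore,

$$\|\gamma\|_2^2\le \frac{12}{LD}. \tag{6}$$

Let Q be a nonempty proper initial part of a segment. The sum of e(t) over Q is a linear form ⟨a,t⟩. Each representative in Q contributes at most two entries ±1/s to a, and different representatives contribute to different rows i. So ‖a‖₂² ≤ 2K₁/s² ≤ 4k⁻⁸.

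Now ⟨a,ξ⟩ = ⟨Pa, ζ − 𝔼ζ⟩ is a sum of m independent variables of mean zero. The i-th variable ranges over an interval of length at most 2‖(Pa)_i‖₂. Hoeffding's inequality [11] gives

$$\Pr\big[\,|\langle a,\xi\rangle|>k^{-3}\big]\le 2\exp\!\Big(-\frac{k^{-6}}{2\cdot 4k^{-8}}\Big)=2e^{-k^2/8}.$$

There are fewer than n ≤ 2^k such sets Q. We can therefore fix choices that satisfy (6) and

$$|e(\xi)(Q)|\le k^{-3}\qquad\text{for every } Q. \tag{7}$$

*Building a circulation.* The *excess* of a flow at a node is its inflow minus its outflow. We add three nonnegative flows.

First, for each i and j = j(i), send one unit from the distribution μ_{i,j−1} to u_{ij}, then along the arc (u_{ij},v_{ij}), and then to the distribution μ_{ij}. The excess is e(ζ). By (L2), the cost is at most 3λm = O(k⁻⁶).

Second, we create the excess e(γ). Fix i and put β = ‖γ_i‖_∞. For each level σ > 0, consider every maximal interval [p,q] of indices j with γ_{ij} + β > σ. Send one unit directly from μ_{i,p−1} to μ_{iq}, at cost at most λ, and integrate these flows over σ. The total amount sent is

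$$\gamma_{i1}+\beta+\sum_{j\ge2}\max\{\gamma_{ij}-\gamma_{i,j-1},0\}\le\beta+\|\gamma_i\|_1 .$$

Also send β units from μ_{iD} to μ_{i0}, at cost at most 2krβ. The resulting excess is Σ_j γ_{ij}(μ_{ij} − μ_{i,j−1}). Summed over i, the cost is at most

$$\lambda\|\gamma\|_1+3kr\sum_i\|\gamma_i\|_\infty\le\big(\lambda\sqrt{mD}+3kr\sqrt m\big)\|\gamma\|_2=O\!\Big(\sqrt{L/r}+k\sqrt{r/(LD)}\Big)=O(k^{-3}),$$

where we used (6) and m ≤ 1/r.

Third, put flow k⁻³ on every arc of H, and add e(ξ)(Q) on the arc of H that leaves each initial part Q. By (7) this flow is nonnegative and costs at most 2k⁻³. Since e(ξ) sums to zero on every segment, its excess is −e(ξ).

As ξ = ζ + γ, the three flows add up to a circulation. It costs O(k⁻³) and has value at least 1 on each chosen arc (u_{i,j(i)}, v_{i,j(i)}). Integrality of circulations completes the proof. □

The remaining ladders account for the term c(H)/3. All of them, at all scales, will share a single copy of the flow H/3.

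**Lemma 5** *If no k-isolated set of H belongs to 𝓕, then 1 ≤ (4/3)c(H) + O(J/k).*

*Proof* We maintain a partition of V into *parts*, each a union of cycles of H, and merge parts until only one remains. Some merges are paid for at once. The others are recorded as *promises* to connect two specified cycles, and are paid for at the end.

*Passing through the scales.* Start with the 2^{−J}-components as parts. They can be connected internally by fewer than n patches, of total cost at most n2^{−J} ≤ 1/k.

Process r = 2^{−J}, …, 1/2 in increasing order, and stop as soon as there is a single part. When r is processed, every part is a union of r-components. If there are p ≥ 2 parts, then r is a scale, and p ≤ 1/r by Lemma 1(a).

While p > max{1, 2/(kr)}, we perform a *round*, described below, which merges every light part with some other part. Fewer than 1/(kr) < p/2 parts have c(H[S]) > kr. So more than half of the parts are light, and a round leaves at most 3p/4 parts. There are thus O(log k) ≤ k rounds at each scale, and at most Jk ≤ k² rounds in all.

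When the rounds at scale r end, merge any two parts at ρ-distance at most 2r by a patch, and repeat for as long as possible. This uses at most 2/(kr) patches, of total cost at most 4/k. It restores the invariant for 2r. After r = 1/2 a single part remains, because ρ ≤ 1.

*One round.* Each light part is k-isolated, so it is not in 𝓕_r and hence has a ladder for H. Fix one ladder for each light part. Weight each node by the number of these ladders that contain it. The total weight is at most 3K/r. By Lemma 2(b), splitting the tracks with T = K gives at most 4/L + 6/r segments.

Apply Lemma 4 to the ladders that meet at least 3K₁ segments. Add the resulting Eulerian multidigraph, and merge parts along the arcs it supplies. This costs O(k⁻³).

Now consider a ladder, for a part S, that meets fewer than 3K₁ segments. There are at most Δ possibilities for the set of segments met by one of its cells. Keep K/Δ = 4k⁶Δ cells that meet the same two or three segments. Designate one of these segments inside S and one outside S. Promise to connect the two cycles containing them, and merge the corresponding parts.

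Each of the two or three segments has more than one node, so its weight is at most K. The promise accounts for at least K/Δ of that weight. Hence each segment is used by at most Δ promises of the round.

Divide the kept cells into k⁶Δ consecutive quadruples (X, X′, X″, X‴), called the *options* of the promise. The *spans* of an option are the subpaths, one on each of its segments, from the node of X to the node of X‴. Every span contains an arc, and all spans belonging to one promise are disjoint. Let u ∈ X′ lie on the designated segment inside S, and let v ∈ X″ lie on the designated segment outside S.

*Choosing the options.* After all rounds at all scales, choose one option for each promise, uniformly and independently. Call a promise *spoiled* if the first arc of one of its chosen spans lies in a chosen span of another promise.

A given arc lies in at most one segment of each round. That segment is used by at most Δ promises, each of which covers the arc with probability at most 1/(k⁶Δ). A promise is therefore spoiled with probability at most

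$$3\cdot k^2\cdot\Delta\cdot\frac1{k^6\Delta}=3k^{-4}.$$

We fulfil a spoiled promise made at scale r by the patch on u and v. By (L2) this patch costs at most λ + 2kr ≤ 3kr. A round makes at most 1/r promises, so the expected cost of these patches is at most 9k⁻³ per round. Fix a choice of options for which their total cost is at most 9/k.

If two subpaths of a directed cycle share an arc, then one of them contains the first arc of the other. So the chosen spans of the unspoiled promises are pairwise arc-disjoint.

*Unspoiled promises with three segments.* Start with the circulation of value 1/3 on every arc of H. For each chosen span of such a promise, remove the flow on the span. Send it instead from the first node of the span to u, then to v, and then to the last node of the span.

The spans are arc-disjoint, so the result is a nonnegative circulation. The three spans of a promise together put one unit on its arc (u,v). By (L2), they increase the cost by at most 3λ. In one round these increases sum to at most 3λ/r = O(k⁻⁶). By integrality, some Eulerian multidigraph of cost at most c(H)/3 + O(k⁻⁴) contains all these arcs (u,v). We add it, which fulfils these promises.

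*Unspoiled promises with two segments.* Regard these promises as edges between the cycles of H, and keep a maximal forest among them. For each kept promise, let {x,y} be the first cell of its chosen option. Replace the arcs (x,x⁺) and (y,y⁺) of H by (x,y⁺) and (y,x⁺).

The removed arcs lie in the chosen spans, so they are all distinct. Because the promises form a forest, each exchange merges two different current cycles. The promises left out of the forest are then fulfilled as well. By (L3) an exchange costs at most 2λ, so all exchanges together cost O(k⁻⁴).

The modified cover, the patches and the added Eulerian multidigraphs form a spanning Eulerian multidigraph. It is connected, because every merge has now been realized. Therefore

$$1=\mathrm{OPT}\le c(H)+\frac{c(H)}3+\frac1k+\frac{4J}k+k^2\cdot O(k^{-3})+\frac9k+O(k^{-4})=\frac43\,c(H)+O(J/k).\qquad\square$$

*Proof of Theorem 2* For C large enough, the error term in Lemma 5 is at most ε. Every master optimum H is regular and has c(H) ≤ 1. Suppose that c(H) < 3/4 − ε. Then (4/3)c(H) + ε < 1, so H has a k-isolated set in 𝓕. Step 3 adds the SEC of this set, and that SEC is new because H violates it.

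By Lemma 3 this can happen in at most |𝓕| ≤ exp(k^{O(1)}) iterations. Each iteration adds at most (2n)^k ≤ exp(k^{O(1)}) cuts. □

## 6 Conclusions

For the metric ATSP, three quarters of the optimum is the worst-case limit of an integer master with subexponentially many Benders' cuts. Every smaller fraction is reached with quasi-polynomially many cuts. The criterion that achieves this compares the length of a union of subtours with its round-trip distance from the remaining nodes. It uses the master's costs, unlike criteria based only on the slave and the point to be cut.

The exponent in Theorem 2 is large, and we make no claim about practical running times. We do not know whether polynomially many cuts suffice to reach (3/4 − ε)OPT for each fixed ε. Lemma 1 and Theorem 1 place the best guarantee with polynomially many cuts between 1/2 and 3/4.
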